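# Protocol Coding through Reordering with Any Number of Users: Exact Capacity for Monotone Channels and a Constant Gap per Label in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station can send information to a secondary device through the order of the packets in a frame, even when a primary system dictates which packets the frame contains. Popovski and Utkovski gave the capacity of this secondary channel for two packet labels and memoryless traffic. We treat any number $K$ of labels, any frame length $F$ and any stationary ergodic traffic, with the labels observed through a finite memoryless channel. The transmitter sorts each frame and then applies a permutation selected by the message. This achieves the capacity for every channel with monotone likelihood ratios, a class that contains all channels with two labels. For every other channel it comes within $18(K-1)$ bits per frame of the capacity, provided that the labels are numbered in a suitable order depending only on the channel. Both statements remain true when noncausal knowledge of the traffic and feedback after each frame are allowed. On some channels sorting loses an amount linear in $K$ under every numbering, and computing the capacity of a given channel and traffic distribution is NP-hard already for $F=2$.

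## I. Introduction

### A. Motivation and Initial Observations

A scheduler that must deliver a given collection of packets in a frame is often free to choose their order. A device that reads only the packet labels can then receive a message carried by that order. The difficulty is that the content of the frame is random, and a noisy receiver does not know it. The transmitter therefore signals with *multisymbols*, which are rules that prescribe one arrangement for every possible content.

For two labels, Popovski and Utkovski [1] use *minimal* multisymbols, in which any two arrangements are as close in Hamming distance as their contents allow. With three labels such multisymbols need not exist. Consider frames of two packets with contents $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$. Any two contents differ in one packet. Three words of length two at pairwise distance one must agree in one slot, but no label belongs to all three contents.

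We replace minimality by sorting. A sorted frame can react strongly to its content: changing one packet may alter $K-1$ slots. Nevertheless, sorting turns out to be optimal for a large class of channels and, with the right order of labels, nearly optimal for all of them.

### B. Related Work and Contributions

The closest work is [1], together with its companion [2] and the journal paper [3]. It rests on Shannon's model of channels with causal state information [4]. The main theorem of [1] states that, for $K=2$ and independent labels, the capacity is achieved by $L=\mathrm{lcm}\big(\binom F0,\dots,\binom FF\big)$ equiprobable minimal multisymbols. The case $K>2$ is left open there, and [2] asks how many multisymbols are needed when they are not equiprobable. Worst-case Hamming distances between arrangements of multisets have been studied in task allocation [5], [6], without a noisy channel.

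Our contributions, for finite memoryless channels, are the following.

1. We find the capacity for all $K$, all $F$ and all stationary ergodic traffic when the channel is monotone (Section II-B). More generally, a test on frames of two packets decides whether sorting is optimal for every frame length and traffic.
2. For every channel, sorting under a suitable numbering of the labels loses less than $18(K-1)$ bits per frame, uniformly in $F$, the traffic and the channel. The linear order in $K$ is best possible for sorting. This bound and the exact result also hold with noncausal state information and feedback after each frame.
3. These rates need at most $K^F$ multisymbols. For $K=2$ we use at most $2^F-F$, whereas $L=e^{(1+o(1))F}$. The base $K$ is necessary for achieving capacity when the traffic is memoryless with full support and the channel rows are linearly independent.
4. With the channel and a memoryless traffic distribution as input, computing the capacity is NP-hard even for $F=2$.

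Our argument also repairs a step in the binary proof of [1]; see Section V-A.

Several ideas come from elsewhere. Entropy inequalities under rearrangement appear in [7]. For unquantized additive Gaussian noise, the fact that sorting lowers the output entropy follows from the contraction theorem of Aishwarya and Li [8]. The link between total positivity and transpositions is classical [9]. Lemma 5 starts from a bound of Haussler and Opper [10]. The construction for general channels uses tree doubling [11], hierarchical bounds on matching costs as in [12], and weighted random search trees [13].

## II. System Model

### A. Communication Scenario

A frame is a word $\mathbf x\in\mathcal X=\{1,\dots,K\}^F$, where $K\ge2$. Its *state* $s$ lists the number $s(i)$ of packets with each label $i$. The set of states $\mathcal S$ has $\binom{F+K-1}{K-1}$ elements, and $\mathcal X_s$ is the set of words with state $s$.

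The primary system produces a stationary ergodic sequence of states $S_1,S_2,\dots$, called the *traffic*, independently of the message and the channel noise. The traffic is *memoryless* if the states are i.i.d. with some law $P_S$. In frame $m$ the transmitter must send a word $\mathbf X_m\in\mathcal X_{S_m}$. The receiver sees only the channel outputs.

The capacity $C$ is the supremum of the rates per frame that are achievable with vanishing average error probability when $\mathbf X_m$ depends on the message and on $S_1,\dots,S_m$. We write $C^+$ for the capacity when $\mathbf X_m$ may also depend on the future states in the block and on the outputs of earlier frames. Thus $C\le C^+$. Logarithms are natural unless bits are specified.

### B. Error Models for the Secondary Channel

Label $i$ produces a symbol $y$ of a finite set $\mathcal J$ with probability $q_i(y)$, independently across slots and frames. Hence $P(\mathbf y|\mathbf x)=\prod_f q_{x_f}(y_f)$. Put
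$$d_{ij}(y,y')=q_i(y)q_j(y')-q_i(y')q_j(y).$$
The channel is *monotone* if, for each pair $(y,y')$, the numbers $d_{ij}(y,y')$ with $i<j$ are all nonnegative or all nonpositive. Every channel with monotone likelihood ratios has this property. Examples are:

- every channel with $K=2$;
- every channel with two outputs, after the labels are ordered by the probability of one output;
- $K$ increasing signal levels in Gaussian noise, followed by any threshold quantizer;
- two users with labels $1$ and $3$ and an idle slot with label $2$, where the only errors are packets mistaken for idle slots.

## III. Framework for Analyzing the Capacity

### A. Relation to Shannon's Model

A *multisymbol* is a map $t$ on $\mathcal S$ with $t(s)\in\mathcal X_s$. For memoryless traffic, Shannon's theorem [4] gives
$$C=\max_{P_T} I(T;\mathbf Y),\tag{1}$$
where the multisymbol $T$ is independent of $S$ and $\mathbf X=T(S)$. As in [1], we use the decomposition $I(T;\mathbf Y)=I(\mathbf X;\mathbf Y)-I(\mathbf X;\mathbf Y|T)$ and study the two terms separately.

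### B. Capacity Analysis through Two Arrangements

For a random word $\mathbf X$, let $\mathbf X^\uparrow$ be its nondecreasing rearrangement. Let $\mathbf X^\circ$ be its image under an independent uniform permutation of the slots. The corresponding outputs are $\mathbf Y$, $\mathbf Y^\uparrow$ and $\mathbf Y^\circ$. The laws of $\mathbf Y^\uparrow$ and $\mathbf Y^\circ$ depend only on the law of the state. So does
$$H(\mathbf Y|\mathbf X)=\sum_i \mathbb E[S(i)]\,H(q_i).$$
Comparing the mutual informations of these three arrangements is therefore the same as comparing their output entropies.

## IV. Maximization of $I(\mathbf X;\mathbf Y)$

The first lemma is the $K$-label form of [1, Lemma 1].

**Lemma 1.** *Every random word satisfies $H(\mathbf Y)\le H(\mathbf Y^\circ)$, with equality only if $\mathbf Y$ and $\mathbf Y^\circ$ have the same law.*

*Proof.* The law of $\mathbf Y^\circ$ is the average of the laws of $\pi\mathbf Y$ over all slot permutations $\pi$. Each of these has entropy $H(\mathbf Y)$, and entropy is strictly concave. ∎

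A random permutation $\Pi$ is *balanced* for $t$ if $\Pi t(s)$ is uniform on $\mathcal X_s$ for every $s$. The uniform permutation is balanced for every $t$.

**Lemma 2.** *Every multisymbol has a balanced permutation that takes at most $K^F-|\mathcal S|+1$ values.*

*Proof.* Associate with $\pi$ the indicator vector in $\mathbb R^{\mathcal X}$ of the set $\{\pi t(s):s\in\mathcal S\}$. Its entries sum to one over each $\mathcal X_s$, so these vectors lie in an affine space of dimension $K^F-|\mathcal S|$. Being balanced only prescribes their mean. Carathéodory's theorem gives the claim. ∎

**Proposition 1.** *For memoryless traffic,*
$$C=H(\mathbf Y^\circ)-\min_t H(\mathbf Y|T=t).\tag{2}$$
*The minimum equals the minimum of $H(\mathbf Y)$ over all random words whose state has law $P_S$.*

*Proof.* The upper bound follows from (1) and Lemma 1. It is attained by $T=\Pi t$, where $t$ is a minimizer and $\Pi$ is balanced for $t$. For the last claim, take any random word $\mathbf X$ with state law $P_S$, and draw each $T(s)$ from the law of $\mathbf X$ given $S=s$. Then $T(S)$ has the law of $\mathbf X$, and $H(\mathbf Y)\ge H(\mathbf Y|T)$. ∎

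## V. Minimization of $I(\mathbf X;\mathbf Y|T)$

### A. Definition of Sorted Multisymbols

Let $t^\uparrow(s)$ be the nondecreasing word with state $s$. A *sorted multisymbol* is one of the form $\pi t^\uparrow$. For $K=2$ these are the minimal multisymbols of [1]. Define the *sorting loss* by
$$\delta_F=\max_{P_{\mathbf X}}\big[H(\mathbf Y^\uparrow)-H(\mathbf Y)\big]\ge0,\qquad \delta=\sup_F\delta_F .\tag{3}$$
It depends on the channel and on the numbering of the labels.

Theorem 1 of [1] asserts that minimal multisymbols minimize the output entropy. Its proof writes $H(\mathbf Y|T=t)$ as the sum of the entropies of the $F$ slots. The slots are dependent through the state, so this sum is only an upper bound. For a noiseless channel with $F=2$ and two equiprobable independent labels, the entropy is $1.5$ bits and the sum is about $1.62$ bits. The assertion itself is true, as the next two lemmas show.

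### B. Reduction to Two Slots

**Lemma 3.** *If $\delta_2=0$, then $\delta=0$.*

*Proof.* Fix two adjacent slots, and consider the operation that sorts these two entries of $\mathbf X$. Let $Z$ be the output of the other slots. The operation does not change the law of $Z$. Given $Z=z$, the two entries have some joint law and still pass through two independent uses of the channel. Since $\delta_2=0$, the operation cannot increase the entropy of their outputs given $Z=z$. By the chain rule it cannot increase $H(\mathbf Y)$. A fixed sequence of such operations, as in bubble sort, sorts every word. ∎

**Lemma 4.** *Every monotone channel has $\delta_2=0$.*

*Proof.* Let $\mu$ be the law of a word of length two. Let $g$ and $g^\uparrow$ be the output laws before and after sorting. The quantities $g(y,y)$ and $g(y,y')+g(y',y)$ are unchanged by sorting. Moreover,
$$g(y,y')-g(y',y)=\sum_{i<j}\big(\mu(i,j)-\mu(j,i)\big)\,d_{ij}(y,y').$$
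Since the $d_{ij}(y,y')$ have a common sign,
$$|g(y,y')-g(y',y)|\le\sum_{i<j}\big(\mu(i,j)+\mu(j,i)\big)|d_{ij}(y,y')|=|g^\uparrow(y,y')-g^\uparrow(y',y)|.$$
For fixed $u+v$, the function $-u\log u-v\log v$ decreases with $|u-v|$. Summing over the unordered pairs $\{y,y'\}$ gives $H(g^\uparrow)\le H(g)$. ∎

### C. Analysis for Arbitrary Channels

A sorted word is described by its boundaries $N_k=|\{f:x_f\le k\}|$, for $1\le k\le K-1$. We show that every arrangement conveys almost as much information as a suitable quantization of these boundaries contains, and that the sorted arrangement conveys little more.

For positive integers $\Delta_k$, put $U_k=\lfloor N_k/\Delta_k\rfloor$ and $\mathbf U=(U_1,\dots,U_{K-1})$. The vector $\mathbf U$ is a function of the state. Set $\Delta_0=1$, and define
$$b(i,j)=\sum_y\sqrt{q_i(y)q_j(y)},\qquad \rho(i,j)=\sqrt{1-b(i,j)}=\frac{\|\sqrt{q_i}-\sqrt{q_j}\|_2}{\sqrt2}.$$
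The Hellinger distance $\rho$ obeys the triangle inequality, and it satisfies $\rho\le1$ and $\rho^2\le-\log b$. We write $\rho_k=\rho(k,k+1)$.

**Lemma 5.** *For $1\le k\le K-1$, let $\lambda_k>0$ and $A_k=\{p(k)+1,\dots,k\}$, where $0\le p(k)<k$. Suppose that*
$$\sum_k\lambda_k\,|1_{A_k}(i)-1_{A_k}(j)|\le-\log b(i,j)\quad\text{for all }i,j.\tag{4}$$
*Then every random word satisfies $I(\mathbf X;\mathbf Y)\ge H(\mathbf U)-\Gamma$, where*
$$\Gamma=\sum_k\Big[\lambda_k(\Delta_k+\Delta_{p(k)}-2)+\log\coth\frac{\lambda_k\Delta_k}{2}\Big].$$

Say that positive numbers $r_1,\dots,r_{K-1}$ *cover* the boundaries if every nonempty interval $D\subseteq\{1,\dots,K-1\}$ contains an index $k$ with $\sum_{h\in D}\rho_h\le r_k$. In particular, $r_k\ge\rho_k$.

**Lemma 6.** *If the numbers $r_k$ cover the boundaries, then every random word satisfies*
$$I(\mathbf X^\uparrow;\mathbf Y^\uparrow)\le H(\mathbf U)+4\sum_k(\Delta_k-1)\,r_k^2 .$$

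These two lemmas are proved in Appendices A and B. To use them together, we need a small cover and a good numbering.

**Lemma 7.** *If all $\rho_k$ are positive, there is a cover with $\prod_k r_k\le4^{K-1}\prod_k\rho_k$.*

*Proof.* Build a random binary search tree on $\{1,\dots,K-1\}$. Choose the root $k$ with probability proportional to $\rho_k$, and recurse on the indices to its left and to its right. Let $r_k$ be the sum of $\rho_h$ over the subtree rooted at $k$.

A given tree has probability $\prod_k\rho_k/r_k$. The number of trees is a Catalan number and is at most $4^{K-1}$, so some tree has probability at least $4^{-(K-1)}$. In any interval $D$, the index of least depth has all of $D$ in its subtree. The numbers $r_k$ of this tree therefore form the required cover. ∎

Assume now that the distributions $q_i$ are distinct. For an integer $l\ge0$, an *$l$-cluster* is a connected component of the graph on the labels that joins $i$ and $j$ when $\rho(i,j)\le2^{-l}$. There is one $0$-cluster, the partitions become finer as $l$ grows, and eventually all clusters are singletons. Given a numbering, let $l_k$ be the largest $l$ for which $k$ and $k+1$ share an $l$-cluster. Then
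$$\rho_k>2^{-l_k-1}.\tag{5}$$

**Lemma 8.** *If the $q_i$ are distinct, the labels can be numbered so that every cluster is an interval and $\sum_k2^{l_k}\rho_k\le6(K-1)$.*

*Proof.* Fix a minimum spanning tree for $\rho$. No edge on the tree path from $i$ to $j$ is longer than $\rho(i,j)$. Hence the $l$-clusters are the components formed by the tree edges of length at most $2^{-l}$. Let $w(A)$ be the total length of the subtree on a cluster $A$.

We order the clusters from fine to coarse. Let the $l$-cluster $A$ consist of the $(l+1)$-clusters $G_1,\dots,G_m$. Each $G_h$ is already ordered, with first label $\alpha_h$ and last label $\omega_h$. Take a closed walk that traverses each edge of the subtree on $A$ twice. Index the $G_h$ in the order in which this walk first meets the $\alpha_h$, and concatenate them in that order. The triangle inequality gives
$$\sum_{h<m}\rho(\omega_h,\alpha_{h+1})\le\sum_h w(G_h)+\sum_{h<m}\rho(\alpha_h,\alpha_{h+1})\le3w(A).$$
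The junctions created at level $l$ are exactly the pairs $(k,k+1)$ with $l_k=l$. With $e$ ranging over the $K-1$ tree edges, it follows that
$$\sum_k2^{l_k}\rho_k\le3\sum_e\rho(e)\sum_{l\ge0:\;2^l\le1/\rho(e)}2^l\le6(K-1).\qquad∎$$

Together the lemmas give the following theorem, proved in Appendix C.

**Theorem 1.** *Consider any finite memoryless channel with $K$ labels.*

*(a) We have $\delta=0$ if and only if $\delta_2=0$. This holds for every monotone channel.*

*(b) There is a numbering of the labels, depending only on the channel, for which*
$$\delta\le c\,(K-1),\qquad c=\tfrac{19}{16}+\log51456<12.04\text{ nats}<18\text{ bits}.$$

## VI. Achieving the Capacity of the Secondary Channel

Let $(\mathbf Y^\uparrow_m)$ be the output process when every frame is sorted. Let $(\mathbf Y^\circ_m)$ be the output process when the frames are permuted independently and uniformly. Both processes are stationary, so we can define
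$$R^\uparrow=\lim_{n\to\infty}\frac1n\Big[H(\mathbf Y^\circ_1,\dots,\mathbf Y^\circ_n)-H(\mathbf Y^\uparrow_1,\dots,\mathbf Y^\uparrow_n)\Big].$$
For memoryless traffic, $R^\uparrow=H(\mathbf Y^\circ)-H(\mathbf Y^\uparrow)$. The main result is proved in Appendix D.

**Theorem 2.** *For every $K$, $F$, finite memoryless channel and stationary ergodic traffic,*
$$R^\uparrow\le C\le C^+\le R^\uparrow+\delta_F .\tag{6}$$
*Every rate below $R^\uparrow$ is achievable by codes over at most $K^F-|\mathcal S|+1$ sorted multisymbols. Moreover:*

*(a) If the channel is monotone, or more generally if $\delta_2=0$, then $C=C^+=R^\uparrow$. If $\delta_2>0$, then $C>R^\uparrow$ for $F=2$ and some memoryless traffic.*

*(b) For every channel, the numbering of Theorem 1(b) gives $C^+-R^\uparrow<18(K-1)$ bits.*

Suppose, for example, that the labels are i.i.d. with law $a$, and let $I(a,q)$ be the mutual information of one channel use with input law $a$. Every monotone channel then has
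$$C=C^+=F\,I(a,q)-I(S;\mathbf Y^\uparrow).$$
For $K=2$, the value of $C$ is the capacity in [1].

The number of multisymbols in Theorem 2 has the right exponential order.

**Proposition 2.** *Let the traffic be memoryless with $P_S(s)>0$ for all $s$, and let $q_1,\dots,q_K$ be linearly independent. The smallest support of a maximizer in (1) has size between $K^F/|\mathcal S|$ and $K^F-|\mathcal S|+1$.*

*Proof.* The upper bound follows from Lemma 2 and the proof of Proposition 1. By (2) and Lemma 1, any maximizer gives $\mathbf Y$ the law of $\mathbf Y^\circ$. The product distributions $P(\cdot|\mathbf x)$ are linearly independent, so $\mathbf X$ has the law of $\mathbf X^\circ$. Every word of the largest class $\mathcal X_s$ must therefore be used, and each multisymbol uses only one of them. ∎

For $K=2$ the smallest support thus has size $2^{(1-o(1))F}$. In comparison, $L=\mathrm{lcm}(1,\dots,F+1)/(F+1)$ by [14], which is $e^{(1+o(1))F}$ by the prime number theorem.

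## VII. Further Considerations and Illustrations

### A. The Size of the Gap

The constant $c$ is not optimized. It improves on the trivial bound $\delta_F\le\log|\mathcal S|$ only for long frames, and its point is that it holds uniformly over all channels and frame lengths.

No such bound holds for an arbitrary numbering. Let labels $1$ and $3$ always produce the output $0$, and let label $2$ always produce $1$. Take memoryless traffic with exactly one packet of label $2$ and with $S(1)$ uniform on $\{0,\dots,F-1\}$. Then $R^\uparrow=0$, whereas $C=\log F$.

Smaller constants are available for particular channels. Suppose that $\rho(i,j)=\rho>0$ for all $i\ne j$, as in the nontrivial $K$-ary erasure and symmetric channels. Then every numbering satisfies
$$\delta\le(1+\log21)(K-1)\text{ nats}<6(K-1)\text{ bits},\tag{7}$$
as shown at the end of Appendix C.

Next, suppose that $b(i,j)\le\beta$ for all $i\ne j$, where $0<\beta<1$. Apply Lemma 5 with $A_k=\{k\}$, $\Delta_k=1$ and $\lambda_k=\frac12\log(1/\beta)$. Since $I(\mathbf X^\uparrow;\mathbf Y^\uparrow)\le H(S)=H(\mathbf U)$, we obtain
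$$\delta\le\Gamma_\beta=(K-1)\log\frac{1+\sqrt\beta}{1-\sqrt\beta},$$
which tends to zero with $\beta$. For i.i.d. labels, the same application and (2) give
$$0\le C-\big[F\,I(a,q)-H(S)\big]\le\Gamma_\beta .$$
If $a$ has full support, the multinomial entropy is $H(S)=\frac{K-1}2\log F+O(1)$. For such an $a$, every fixed channel with distinct rows therefore has $C=F\,I(a,q)-\frac{K-1}{2}\log F+O(1)$.

The linear dependence on $K$ in Theorem 2(b) cannot be removed.

**Proposition 3.** *For $K=F=3m$ there are a channel and a memoryless traffic such that every numbering gives $C-R^\uparrow\ge\frac K{24}\log\frac{27}{16}$.*

*Proof.* By (2), $C-R^\uparrow=\max_tH(S|\mathbf Y,T=t)-H(S|\mathbf Y^\uparrow)$.

First let $m=1$. Erase each label with probability $\frac12$, and let $S$ be uniform on the six states that contain exactly two different labels. This model is invariant under renumbering. Compare the sorted multisymbol with a second one:
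$$t^\uparrow:\ 112,\ 113,\ 122,\ 133,\ 223,\ 233;\qquad t':\ 121,\ 131,\ 221,\ 133,\ 223,\ 233 .$$
Each of the eight erasure patterns partitions the six words into cells of indistinguishable words. We have $H(S|\mathbf Y)=\frac1{48}\sum n\log n$, where the sum runs over all patterns and cells and $n$ is the cell size. The patterns with zero or three erasures contribute equally for the two multisymbols. The other contributions to the sum are as follows.

| | One erasure | Two erasures |
|---|---|---|
| $t^\uparrow$ | five pairs: $10\log2$ | cells $(4,2),(2,2,2),(4,2)$: $26\log2$ |
| $t'$ | six pairs: $12\log2$ | cells $(3,3),(3,3),(3,3)$: $18\log3$ |

The difference between the conditional entropies is $\frac18\log\frac{27}{16}$.

For general $m$, take $m$ independent copies with disjoint labels and disjoint outputs, including separate erasure symbols. Concatenating the copies of $t'$ gives $m$ times the conditional entropy of $t'$.

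Under any numbering, the receiver of the sorted frame can extract the three outputs belonging to each copy. These are the outputs of that copy's sorted word. By subadditivity, and because conditioning reduces entropy, $H(S|\mathbf Y^\uparrow)$ is at most $m$ times its value for one copy. ∎

### B. Complexity of the Exact Capacity

We use the following known result [15]: for some constant $\eta>0$, approximating the maximum cut within relative error $\eta$ is NP-hard on simple graphs of maximum degree three.

**Proposition 4.** *There is an $\varepsilon>0$ for which the following problem is NP-hard: given a channel and a memoryless traffic with rational probabilities and $F=2$, approximate $C$ within $\varepsilon$ bits.*

*Proof.* Take such a graph with $n$ vertices, none isolated, with edge set $E$ and maximum cut $\mathrm{mc}\ge n/4$. Each vertex $v$ gives two labels $v^+$ and $v^-$. Each edge $uv$ gives two outputs, the arcs $(u,v)$ and $(v,u)$.

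Each label is uniform on three outputs. These are the arcs leaving $v$ for $v^+$ and the arcs entering $v$ for $v^-$, completed by outputs private to the label if $v$ has degree below three. The frame content is $\{v^+,v^-\}$, with $v$ uniform.

Each of the $2n$ admissible words has nine equiprobable outputs. Two different words share an output only if they are $(v^+,v^-)$ and $(u^-,u^+)$ with $uv\in E$. In that case they share exactly the output $((v,u),(u,v))$, which no third word produces. Hence, in bits,
$$H(\mathbf Y^\circ)=\log_2(18n)-\frac{2|E|}{9n}.$$
A multisymbol chooses one of two orders for each vertex and so defines a cut. If $e$ edges cross this cut, then $H(\mathbf Y|T=t)=\log_2(9n)-\frac{2e}{9n}$. By (2),
$$C=1-\frac{2(|E|-\mathrm{mc})}{9n}\ \text{ bits}.$$
An estimate of $C$ within $\varepsilon$ thus gives $\mathrm{mc}$ within relative error $18\varepsilon$. ∎

## VIII. Conclusion

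Sorting a frame and permuting it according to the message extends the minimal multisymbols of [1] to any number of users and to stationary ergodic traffic. It achieves the capacity on monotone channels, where knowledge of future traffic and feedback after each frame bring no gain. On an arbitrary finite memoryless channel, a suitable numbering keeps its loss below a universal constant per label. Proposition 4 rules out an efficient exact evaluation in general unless $\mathrm P=\mathrm{NP}$. The best value of the constant remains open, as does an explicit optimal multisymbol for the erasure channel with $K\ge3$.

## Appendix

### A. Proof of Lemma 5

Let
$$B(\mathbf x,\mathbf x')=\sum_{\mathbf y}\sqrt{P(\mathbf y|\mathbf x)P(\mathbf y|\mathbf x')}=\prod_f b(x_f,x'_f).$$
We first derive the bound of [10] in the form needed here. Compare the posterior law of $\mathbf X$ given $\mathbf y$ with the law proportional to $P_{\mathbf X}(\mathbf x)\sqrt{P(\mathbf y|\mathbf x)}$. Nonnegativity of their relative entropy, followed by Jensen's inequality conditional on $\mathbf X$, gives
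$$I(\mathbf X;\mathbf Y)\ge-\mathbb E\log\sum_{\mathbf x'}P_{\mathbf X}(\mathbf x')\sqrt{\frac{P(\mathbf Y|\mathbf x')}{P(\mathbf Y|\mathbf X)}}\ge-\mathbb E\log\sum_{\mathbf x'}P_{\mathbf X}(\mathbf x')B(\mathbf X,\mathbf x').\tag{8}$$

For two words, put $v_k=N_k(\mathbf x)-N_k(\mathbf x')$ and $z_k=U_k(\mathbf x)-U_k(\mathbf x')$, with $v_0=z_0=0$. The number of packets with a label in $A_k$ differs between the words by $v_k-v_{p(k)}$. Summing (4) over the slots therefore gives
$$B(\mathbf x,\mathbf x')\le\exp\Big(-\sum_k\lambda_k|v_k-v_{p(k)}|\Big).$$
Since $|v_k-\Delta_kz_k|\le\Delta_k-1$, the right side is at most
$$\kappa(\mathbf z)=\prod_k\exp\Big(\lambda_k(\Delta_k+\Delta_{p(k)}-2)-\lambda_k|\Delta_kz_k-\Delta_{p(k)}z_{p(k)}|\Big).$$

For $\alpha>0$ and $0\le\xi\le\alpha$,
$$\sum_{z\in\mathbb Z}e^{-|\alpha z-\xi|}=\frac{e^{-\xi}+e^{\xi-\alpha}}{1-e^{-\alpha}}\le\coth\frac\alpha2\le1+\frac2\alpha .\tag{9}$$
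By periodicity, the upper bounds hold for all real $\xi$. Because $p(k)<k$, we can sum successively over $z_{K-1},\dots,z_1$ to get $\sum_{\mathbf z}\kappa(\mathbf z)\le e^\Gamma$. Now (8) and Jensen's inequality yield
$$H(\mathbf U)-I(\mathbf X;\mathbf Y)\le\mathbb E\log\frac{\sum_{\mathbf u'}P_{\mathbf U}(\mathbf u')\kappa(\mathbf U-\mathbf u')}{P_{\mathbf U}(\mathbf U)}\le\log\sum_{\mathbf u,\mathbf u'}P_{\mathbf U}(\mathbf u')\kappa(\mathbf u-\mathbf u')\le\Gamma.\qquad∎$$

### B. Proof of Lemma 6

First consider a single slot whose input $X$ lies in $\{i,\dots,j\}$. Let $\bar q(y)=\max_{i\le k\le j}q_k(y)$ and $V=\sum_y\bar q(y)$. Using $\log V\le V-1$, we have
$$I(X;Y)\le\max_{i\le k\le j}D(q_k\|\bar q/V)\le\max_{i\le k\le j}\sum_{y:\,\bar q(y)>0}\Big[q_k\log\frac{q_k}{\bar q}-q_k+\bar q\Big](y).$$
With $\theta=\sqrt{q_k/\bar q}\in[0,1]$, the summand is $\bar q\,(2\theta^2\log\theta+1-\theta^2)$. The inequality $\log\theta\le-(1-\theta)-\frac12(1-\theta)^2$ gives
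$$2\theta^2\log\theta+1-\theta^2\le(1-\theta)^2(1+2\theta-\theta^2)\le2(1-\theta)^2 .$$
Consequently,
$$I(X;Y)\le2\max_{i\le k\le j}\big\|\sqrt{\bar q}-\sqrt{q_k}\big\|_2^2 .\tag{10}$$
Pointwise, $0\le\sqrt{\bar q}-\sqrt{q_k}\le\sum_{h=i}^{j-1}|\sqrt{q_{h+1}}-\sqrt{q_h}|$. Minkowski's inequality then gives
$$I(X;Y)\le4(\rho_i+\dots+\rho_{j-1})^2 .\tag{11}$$

Since $\mathbf U$ is a function of $\mathbf X^\uparrow$ and the channel is memoryless,
$$I(\mathbf X^\uparrow;\mathbf Y^\uparrow)\le H(\mathbf U)+\sum_fI(X^\uparrow_f;Y^\uparrow_f|\mathbf U).\tag{12}$$
Fix $\mathbf U=\mathbf u$. The *window* of boundary $k$ consists of the slots $f$ with $\Delta_ku_k<f<\Delta_k(u_k+1)$. It contains at most $\Delta_k-1$ slots. Since $X_f^\uparrow\le k$ exactly when $f\le N_k$, this event is determined by $\mathbf u$ for every slot outside the window.

Let $i$ and $j$ be the least and greatest possible values of $X^\uparrow_f$ given $\mathbf u$. If $i=j$, the slot contributes nothing to (12). Otherwise it lies in the windows of all the boundaries $i,\dots,j-1$. By (11) and the covering property, it contributes at most $4r_k^2$ for one of these boundaries $k$. Assign the slot to that boundary. Each boundary $k$ receives at most $\Delta_k-1$ slots, which proves the lemma. ∎

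### C. Proof of Theorem 1 and of (7)

Part (a) follows from Lemmas 3 and 4.

For part (b), we may assume that the $q_i$ are distinct. Indeed, labels with equal distributions can be numbered consecutively and then merged, without changing the law of $\mathbf Y$ or $\mathbf Y^\uparrow$. If only one label remains, the loss is zero.

Number the labels by Lemma 8 and take the cover of Lemma 7. Let $A_k$ be the $(l_k+1)$-cluster containing $k$. It is an interval that does not contain $k+1$, so $A_k=\{p(k)+1,\dots,k\}$ for some $0\le p(k)<k$. If $p(k)\ge1$, then $p(k)$ and $p(k)+1$ lie in different $(l_k+1)$-clusters, and hence $l_{p(k)}\le l_k$. Set
$$\lambda_k=\frac3{32}\,4^{-l_k},\qquad\Delta_k=\Big\lceil\frac1{4r_k^2}\Big\rceil .$$

We check (4). For $i\ne j$, let $l$ be the last level at which $i$ and $j$ share a cluster, so that $\rho(i,j)>2^{-l-1}$. A set $A_k$ that contains exactly one of them has $l_k\ge l$. The sets $A_k$ with a given value of $l_k$ are distinct clusters of one level. They are disjoint, so at most two of them contribute. The left side of (4) is therefore at most
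$$2\cdot\frac3{32}\sum_{l'\ge l}4^{-l'}=4^{-l-1}<\rho(i,j)^2\le-\log b(i,j).$$

Since $4(\Delta_k-1)r_k^2\le1$, Lemmas 5 and 6 give
$$I(\mathbf X^\uparrow;\mathbf Y^\uparrow)-I(\mathbf X;\mathbf Y)\le K-1+\Gamma$$
for every $F$ and every random word. It remains to bound $\Gamma$.

By (5) and $r_k\ge\rho_k$, we have $4(2^{l_k}r_k)^2>1$. Hence $\Delta_k-1<4^{l_k}$ for all $k$, and also $\Delta_{p(k)}-1<4^{l_k}$. Thus
$$\lambda_k(\Delta_k+\Delta_{p(k)}-2)\le\frac3{16}.$$
By (9),
$$\coth\frac{\lambda_k\Delta_k}2\le1+\frac{256}3(2^{l_k}r_k)^2\le\frac{268}3(2^{l_k}r_k)^2 .$$
Lemmas 7 and 8 and the arithmetic–geometric mean inequality give $\prod_k2^{l_k}r_k\le24^{K-1}$. Since $\frac{268}3\cdot24^2=51456$, we obtain
$$\Gamma\le(K-1)\Big(\frac3{16}+\log51456\Big),$$
which proves (b).

For (7), take $A_k=\{k\}$, $\lambda_k=\rho^2/2$ and $\Delta_k=\lceil1/(5\rho^2)\rceil$. Condition (4) holds, and $\Gamma\le(K-1)(\frac15+\log21)$. In (10), use the pointwise bound
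$$(\sqrt{\bar q}-\sqrt{q_k})^2\le\sum_{h=i}^j(\sqrt{q_h}-\sqrt{q_k})^2.$$
A slot with extreme values $i<j$ then contributes at most $4(j-i)\rho^2$, and it lies in at least $j-i$ windows. The sum in (12) is thus at most $4\rho^2\sum_k(\Delta_k-1)\le\frac45(K-1)$. Adding the two bounds gives (7). ∎

### D. Proof of Theorem 2

*Achievability.* Let $\Pi_1,\Pi_2,\dots$ be i.i.d. copies of a balanced permutation for $t^\uparrow$, chosen by Lemma 2. Send $\Pi_mt^\uparrow(S_m)$ in frame $m$. The outputs can be written as $\mathbf Y_m=\Pi_m\mathbf Y^\uparrow_m$, where the process $(\mathbf Y_m^\uparrow)$ is independent of the permutations. By balance, $(\mathbf Y_m)$ has the law of $(\mathbf Y^\circ_m)$.

Let $P^\uparrow$ and $P^\circ$ be the laws of the two output processes. The channel from $(\Pi_1,\dots,\Pi_n)$ to $(\mathbf Y_1,\dots,\mathbf Y_n)$ has information density
$$\imath_n=\log P^\uparrow(\mathbf Y^\uparrow_1,\dots,\mathbf Y^\uparrow_n)-\log P^\circ(\mathbf Y_1,\dots,\mathbf Y_n).$$
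Each output process is a time-invariant function of the ergodic traffic and an independent i.i.d. sequence, so it is ergodic. The Shannon–McMillan theorem gives $\imath_n/n\to R^\uparrow$ in probability.

Shannon's random coding bound [16] provides, for every $\gamma>0$, a code with $N$ words and average error probability at most $\mathbb P(\imath_n\le\log N+\gamma)+e^{-\gamma}$. Taking $\gamma=\sqrt n$ shows that every rate below $R^\uparrow$ is achievable with the stated multisymbols.

*Converse.* Fix a code of length $n$ with noncausal state information and feedback. Let $M$ be its uniform message, and write $\mathbf Y^n=(\mathbf Y_1,\dots,\mathbf Y_n)$. On the same probability space, generate each $\mathbf Y^\uparrow_m$ and each $\mathbf Y^\circ_m$ from $S_m$ with fresh independent randomness. Put
$$Z_m=(M,\mathbf Y_1,\dots,\mathbf Y_{m-1},\mathbf Y^\uparrow_{m+1},\dots,\mathbf Y^\uparrow_n).$$
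Given $(\mathbf X_m,Z_m)$, the outputs $\mathbf Y_m$ and $\mathbf Y_m^\uparrow$ have laws $P(\cdot|\mathbf X_m)$ and $P(\cdot|\mathbf X_m^\uparrow)$. Applying (3) conditionally on each value of $Z_m$ gives
$$H(\mathbf Y^\uparrow_m,Z_m)\le H(\mathbf Y_m,Z_m)+\delta_F .$$
For $m\ge2$, the tuples $(\mathbf Y^\uparrow_m,Z_m)$ and $(\mathbf Y_{m-1},Z_{m-1})$ consist of the same variables, so these inequalities telescope. Since $M$ is independent of the sorted outputs,
$$H(\mathbf Y^n|M)\ge H(\mathbf Y^\uparrow_1,\dots,\mathbf Y^\uparrow_n)-n\delta_F .$$
Repeat the argument without $M$, with $\mathbf Y^\circ$ in place of $\mathbf Y^\uparrow$ and Lemma 1 in place of (3). This gives $H(\mathbf Y^n)\le H(\mathbf Y^\circ_1,\dots,\mathbf Y^\circ_n)$. Therefore
$$I(M;\mathbf Y^n)\le n(R^\uparrow+\delta_F)+o(n),$$
and Fano's inequality proves (6).

Theorem 1 now gives part (b) and the first claim of part (a). If $\delta_2>0$, choose a random word of length two with $H(\mathbf Y)<H(\mathbf Y^\uparrow)$, and use its state law for memoryless traffic. Proposition 1 gives $C\ge H(\mathbf Y^\circ)-H(\mathbf Y)>R^\uparrow$. ∎

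## References

[1] P. Popovski and Z. Utkovski, "Protocol coding through reordering of user resources, Part I: Capacity results," arXiv:1202.0307, 2012.

[2] P. Popovski, Z. Utkovski, and K. F. Trillingsgaard, "Protocol coding through reordering of user resources, Part II: Practical coding strategies," arXiv:1202.0309, 2012.

[3] P. Popovski, Z. Utkovski, and K. F. Trillingsgaard, "Communication schemes with constrained reordering of resources," *IEEE Trans. Commun.*, vol. 61, no. 5, pp. 2048–2059, 2013.

[4] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Develop.*, vol. 2, 1958.

[5] H.-H. Su and N. Wein, "Lower bounds for dynamic distributed task allocation," arXiv:2006.16898, 2020.

[6] A. Berger, W. Kuszmaul, A. Polak, J. Tidor, and N. Wein, "Memoryless worker-task assignment with polylogarithmic switching cost," arXiv:2008.10709, 2020.

[7] L. Wang and M. Madiman, "Beyond the entropy power inequality, via rearrangements," *IEEE Trans. Inf. Theory*, vol. 60, no. 9, pp. 5116–5137, 2014.

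[8] G. Aishwarya and D. Li, "The Kneser–Poulsen phenomena for entropy," arXiv:2409.03664, 2024.

[9] M. Hollander, F. Proschan, and J. Sethuraman, "Functions decreasing in transposition and their applications in ranking problems," *Ann. Statist.*, vol. 5, 1977.

[10] D. Haussler and M. Opper, "Mutual information, metric entropy and cumulative relative entropy risk," *Ann. Statist.*, vol. 25, no. 6, pp. 2451–2492, 1997.

[11] D. J. Rosenkrantz, R. E. Stearns, and P. M. Lewis II, "An analysis of several heuristics for the traveling salesman problem," *SIAM J. Comput.*, vol. 6, 1977.

[12] M. Charikar, "Similarity estimation techniques from rounding algorithms," in *Proc. ACM STOC*, 2002.

[13] R. Seidel and C. R. Aragon, "Randomized search trees," *Algorithmica*, vol. 16, 1996.

[14] B. Farhi, "An identity involving the least common multiple of binomial coefficients and its application," *Amer. Math. Monthly*, vol. 116, 2009.

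[15] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoret. Comput. Sci.*, vol. 237, 2000.

[16] C. E. Shannon, "Certain results in coding theory for noisy channels," *Inform. Control*, vol. 1, 1957.
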